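# Limits of Distributed Load Balancing with Nonconvex Constraints: Sharp Lower Bounds for Memoryless Electric Vehicle Charging Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Flattening electricity demand is a nonconvex problem when electric vehicles (EVs) must follow fixed charging patterns. Gan, Topcu and Low gave a randomized algorithm in which a coordinator broadcasts a signal, the $n$ loads revise their profiles, and only the current profiles are remembered. Its stationary profiles are within $2\sum_iY_i$ of the optimal value, where $Y_i$ is the squared norm of a profile of load $i$. The bound is $4\sum_iY_i$ if profiles may be negative.

We prove that neither constant can be lowered by any time-invariant memoryless algorithm with this information flow that has a stationary profile on every finite instance. The coordinator may broadcast everything it sees, and the load rules are arbitrary. For large even $n$, the constant 2 is forced by EVs that have at most two start times each and share any prescribed Lipschitz pattern shorter than half the horizon. On horizons of length proportional to $n$, this constant also survives $o(n)$ bits of coordinator memory. These bounds concern the worst stationary profile.

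We also bound the actual run of algorithms that broadcast only the aggregate demand, use a common load rule with independent sampling, and do not increase the objective in expectation. Their worst-case expected gap after $k$ iterations is $\Omega\big((1+n/k)\sum_iY_i\big)$. The algorithm of Gan, Topcu and Low attains this order.

## I. Introduction

A fleet of EVs can create a new peak in electricity demand, or it can fill the overnight valley. The outcome depends on when the vehicles charge. Each owner's constraints are private, so utilities are interested in protocols that exchange tentative schedules and leave the constraints with the vehicles. If charging cannot be interrupted, a vehicle chooses only a start time, and the protocol has to solve a nonconvex problem.

Gan, Topcu and Low [1] specified an information flow for this task. A coordinator maps the base load and the tentative profiles to a broadcast signal. Each load maps the signal, its tentative profile and its constraint set to a new profile. For their choice of these two maps, the process comes to rest on finite instances with suboptimality ratio $O(1/n)$. They contrast this with simulated annealing, which can reach an optimum but never stops moving.

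This paper asks how much of the loss is the price of coming to rest. In the worst case, and to leading order, all of it is.

### Literature review

With convex charging constraints, a distributed gradient projection method converges to optimal schedules [2]. With nonconvex constraints, a common deterministic rule keeps identical loads synchronized [3], [1, Proposition 1]. That observation motivates randomization, but places no limit on it.

Later work has improved the upper bounds for nonconvex aggregative problems. Bonnans et al. [4] bound the normalized relaxation gap by $O(\min\{D,n\}/n^2)$ in dimension $D$. They also give a stochastic Frank–Wolfe method with error $O(1/k)$ for $k\le 2n$. Dubois-Taine et al. [5] recover solutions with Shapley–Folkman guarantees from stored convex combinations. Thus the relaxation gap does not explain a loss of order $1/n$ in fixed dimension. Other work studies the equilibria of specific charging games, with rectangular [6] or convex [7] strategies. A poor equilibrium of one game does not exclude a better algorithm with different stationary profiles. We know of no earlier lower bound for all randomized algorithms in the model of [1].

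Our starting point, that a stationary state is a certificate checked separately by each participant, is well known. Nisan and Segal [8] use this view to show that efficient communication must reveal supporting prices. Roughgarden [9] uses it to bound the quality of equilibria, and it underlies memory bounds for silent self-stabilization [10]. Our passage from one period to many follows the fractional covering method [11]. The difficulty here is that the whole schedule is public at no charge. It is long enough to encode an accurate price, so counting messages does not suffice.

### Summary of contributions

The paper makes three contributions.

First, the constants 2 and 4 of [1, Theorem 4] are optimal among all time-invariant memoryless algorithms that have stationary profiles on finite instances (Theorem 1). The hard instances have a fixed base load per vehicle, so the ratio $1/n$ for the worst stationary profile is optimal too.

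Second, we quantify the effect of coordinator memory. On horizons of length proportional to $n$, lowering the constant 2 takes $\Omega(n)$ bits (Theorem 2). In fixed dimension, $O(\log n)$ bits allow a stopping rule whose gap does not grow with $n$ (Proposition 1).

Third, we determine the best convergence rate under the design principle of [1]: an aggregate broadcast, a common load rule, and an objective that is a supermartingale. The algorithm of [1] is optimal in this class up to a constant factor (Theorem 3 and Proposition 2).

## II. Problem formulation

### A. The load balancing problem

Let $\langle f,g\rangle=\int_0^Tfg\,dt$ and $\|f\|^2=\langle f,f\rangle$. An *instance* consists of a continuous base load $b\ge0$ and compact sets $\mathbb X_1,\dots,\mathbb X_n$ of admissible profiles. As in assumptions A1–A4 of [1], the elements of $\mathbb X_i$ are uniformly bounded and uniformly Lipschitz. They share one integral and one squared norm $Y_i$. The instance is *finite* if every $\mathbb X_i$ is finite. A load is *rigid* if $|\mathbb X_i|=1$.

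The problem is to minimize
$$L(x)=\|d\|^2,\qquad d=b+\sum_{i=1}^nx_i,$$
over $x_i\in\mathbb X_i$. Write
$$\mathrm{Gap}(x)=L(x)-\min L,\qquad \mathrm{SubOpt}(x)=\mathrm{Gap}(x)/\min L.$$

A *charging pattern* is a nonzero Lipschitz function $\phi\ge0$ on $\mathbb R$ that vanishes outside $[0,\tau]$ for some $\tau<T/2$. In the application to EVs, admissible profiles are time shifts of $\phi$ supported within the horizon.

### B. Algorithms and stationary profiles

**Definition 1.** An *algorithm with $S$ states* consists of maps $F,G_1,\dots,G_n$, which may use fresh randomness in each iteration but do not depend on the iteration number. Iteration $k$ is
$$\big(g^{(k)},z^{(k)}\big)=F\big(b,x^{(k-1)},z^{(k-1)}\big),\qquad x_i^{(k)}=G_i\big(g^{(k)},x_i^{(k-1)},\mathbb X_i\big)\in\mathbb X_i,$$
where $z^{(k)}\in\{1,\dots,S\}$. The algorithm is *memoryless* if $S=1$.

The memoryless case is the information flow of [1, Fig. 2], except that we let loads use different rules. There is no limit on computation or on the size of the broadcast $g^{(k)}$.

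**Definition 2.** An admissible profile $x$ is *stationary* if, for some $z$, the process started at $(x,z)$ keeps the profile $x$ forever with probability 1. An algorithm *settles* if it has a stationary profile on every finite instance.

For $S=1$, stationarity agrees with [1, Definition 1]. An algorithm whose profiles converge almost surely on finite instances settles. Indeed, $(x^{(k)},z^{(k)})$ is then a finite Markov chain, and the profile must be constant on any recurrent class that it enters.

We call Algorithm 2 of [1], with equal weights, *Algorithm GTL*. It starts from $x^{(0)}=0$. In each iteration the loads independently sample new profiles, and load $i$ chooses its mean step $\zeta_i$ to minimize
$$\psi_i(\zeta)=2\langle d-x_i,\zeta\rangle+(n-1)\|\zeta\|^2\quad\text{over }\zeta\in\overline{\mathrm{conv}}(\mathbb X_i)-x_i. \tag{1}$$
By [1, Theorems 4 and 5], this algorithm settles, and its stationary profiles satisfy
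$$\mathrm{Gap}(x)\le4\sum_iY_i,\qquad\text{and}\qquad \mathrm{Gap}(x)\le2\sum_iY_i\ \text{ if all profiles are nonnegative}. \tag{2}$$

## III. Lower bounds

### A. Special case: a memoryless coordinator

**Theorem 1.** *Fix $T$, a charging pattern $\phi$ and $\epsilon>0$. There are nonnegative Lipschitz functions $\beta,\beta'$ and an integer $n_0$ such that the following hold for every even $n\ge n_0$ and every memoryless algorithm that settles.*

*(a) Some instance with base load $n\beta$, in which each $\mathbb X_i$ consists of at most two time shifts of $\phi$, has a stationary profile $x$ with*
$$\mathrm{Gap}(x)\ge(2-\epsilon)\sum_iY_i.$$

*(b) Some instance with base load $n\beta'$, in which each $\mathbb X_i$ consists of at most two time shifts of $\cos(2\pi t/T)$, has a stationary profile $x$ with*
$$\mathrm{Gap}(x)\ge(4-\epsilon)\sum_iY_i.$$

Theorem 1 is proved in Appendix A. It shows that no redesign of the coordinator or of the loads, within this class, improves either constant in (2). Since $\beta$ and $\beta'$ do not depend on $n$, we have $\min L=O(n^2)$ and $\mathrm{SubOpt}(x)=\Omega(1/n)$. In (b), all admissible profiles lie in a plane.

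**Idea of the proof.** A general algorithm need not stop at Nash equilibria, or even at optima. It may round prices, favor selected loads, or hide information in the schedule. The bad instance therefore has to depend on the algorithm.

We test the algorithm on instances in which one load has two options and all others are rigid. The flexible load must accept one of the two schedules. Its decision cannot depend on the unused options of other loads. Hence acceptances obtained from different tests at the same schedule can be combined into a single instance.

If every such combination is nearly optimal, the acceptances are approximately supported by a price close to the aggregate demand. That price must follow the demand as loads switch, so on average it turns against the load that has just switched. An averaging argument shows that too few tests then have an accepted schedule, unless the gap is as large as in (2).

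**Remark 1.** Like (2), Theorem 1 concerns the worst stationary profile. The algorithm is trapped there if the EVs first offer only $x_i$ and add their second options later. The profile is also a possible final outcome whenever the first iteration gives every admissible schedule positive probability. We do not claim that every algorithm can reach it from $x^{(0)}=0$.

**Remark 2.** The start times in (a) lie on two grids of spacing $\Theta(1/n)$. The theorem says nothing about a fixed grid, or about start times restricted to form intervals. Both $\beta$ and $n_0$ grow as $\epsilon$ decreases, and we have not optimized them.

### B. General case: a coordinator with memory

**Theorem 2.** *Fix $T$, $\phi$ and $\epsilon$ as above, and let $Y=\|\phi\|^2$. There are constants $C$ and $n_0$ with the following property. Let $m\ge1$, let $\nu\ge n_0$ be even, and consider $n=m\nu$ loads on the horizon $[0,mT]$. For every algorithm with $S$ states that settles, some instance with at most two time shifts of $\phi$ per load has a stationary profile $x$ with*
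$$\mathrm{Gap}(x)\ge(2-\epsilon)nY-CY\nu^{3/2}\ln S.$$

Theorem 2 is also proved in Appendix A. Fixing $\nu$ and letting $m$ grow shows that $o(n)$ bits leave the constant 2 unchanged. In fixed dimension, memory does help.

**Proposition 1.** *Restrict attention to instances whose admissible profiles lie in a given $D$-dimensional space and satisfy $Y_i\le Y$. For every $\delta>0$, there is an algorithm with at most $(1+4D/\delta)^D$ states that settles on these instances and whose stationary profiles satisfy*
$$\mathrm{Gap}(x)\le4(D^2+\delta n)Y.$$

Proposition 1 is a consequence of the Shapley–Folkman lemma, and is proved in Appendix B. It supplies a stopping rule and makes no claim about convergence. For the loads of Theorem 1(b), taking $\delta=1/n$ shows that $O(\log n)$ stored bits reduce the best stationary guarantee from $(4-o(1))nY$ to $20Y$.

### C. Convergence rate

**Definition 3.** A *descent algorithm* starts from $x^{(0)}=0$ and broadcasts the aggregate demand $d$. All loads apply the same randomized rule to $(d,x_i,\mathbb X_i)$, independently of each other. The rule may depend on $n$ and $k$. For every $k\ge2$, every instance and every admissible $x$, applying iteration $k$ at $x$ gives expected objective at most $L(x)$.

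The first iteration is unrestricted. Algorithm GTL is a descent algorithm, by [1, Proposition 2] or by (11) below.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ with the following property. For every $n\ge n_0$, every $k\ge1$ and every descent algorithm, some instance satisfies*
$$\mathbb E\,\mathrm{Gap}(x^{(k)})\ge c\Big(1+\frac nk\Big)\sum_iY_i,\qquad \mathbb E\,\mathrm{SubOpt}(x^{(k)})\ge c\Big(\frac1n+\frac1k\Big).$$
*Its base load is constant, and each load has at most two profiles, of the form $1+\cos(2\pi t/T-\theta)$. One instance serves for all $k\ge n$.*

**Proposition 2.** *On every instance with $n\ge2$, and for every $k\ge2$, Algorithm GTL satisfies*
$$\mathbb E\,\mathrm{Gap}(x^{(k)})\le4\Big(1+\frac{4n}k\Big)\sum_iY_i.$$

These statements are proved in Appendices C and D. Within the descent class, the ratio $1/n$ is thus a worst-case floor for the expected outcome as well. Order $n$ iterations are necessary and sufficient to guarantee an expected gap of $O(\sum_iY_i)$.

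## IV. Conclusions

The guarantees $2\sum_iY_i$ and $4\sum_iY_i$ are the best possible for the stationary profiles of a time-invariant memoryless algorithm that settles. In fixed dimension, a stored price removes the obstruction. On horizons of length proportional to $n$, linear memory is necessary. Among descent algorithms, Algorithm GTL also has the optimal convergence rate up to a constant factor.

It remains open whether every convergent memoryless algorithm can be led from the zero profile to a stationary profile with gap $\Omega(\sum_iY_i)$.

## Appendix A. Proof of Theorems 1 and 2

We first analyze a finite model and then embed it in the load balancing problem.

Fix an integer $q\ge4$, and let $\nu$ be even and sufficiently large in terms of $q$. In this appendix, $O(\cdot)$ hides only absolute constants. Put
$$s=\lceil\sqrt\nu\,\rceil,\quad R=qs,\quad J=q^2s,\quad K=q^3s,\quad M=q^9s,\quad Z=\frac{2K+1}q.$$
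Then $2J\le Z\le6q^2\sqrt\nu$.

A *label* is a pair $(\sigma,\ell)\in\Omega=\{\pm1\}\times\{1,\dots,M\}$, with *side* $\sigma$ and *level* $\ell$. For $x=((\sigma_i,\ell_i))_i\in\Omega^\nu$, define
$$\rho(x)=\frac12\sum_i\sigma_i\in\mathbb Z,\qquad \Lambda(x)=\rho(x)^2+\frac2q\sum_i\ell_i.$$
A *menu* at $x$ is a tuple $A$ of possibly empty sets $A_i\subseteq\{-\sigma_i\}\times\{1,\dots,M\}$. Its gap is
$$\gamma(x,A)=\Lambda(x)-\min\{\Lambda(y):y_i\in A_i\cup\{x_i\}\text{ for all }i\}\ge0.$$

An *edge* is an unordered pair of points of $\Omega^\nu$ that differ in exactly one coordinate and have opposite sides there. The pair $(x,A)$ *covers* the edges that join $x$ to a point obtained by replacing one $x_i$ with an element of $A_i$.

### Supporting prices

**Lemma 1.** *For every $(x,A)$, there are $p\in\mathbb R$ and $r_1,\dots,r_\nu\ge0$ such that*
$$(p-\rho(x))^2+2\sum_ir_i\le\gamma(x,A)+\tfrac14, \tag{3}$$
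$$\sigma_i(p-u/q)\le r_i\quad\text{whenever }(-\sigma_i,\ell_i+\sigma_iu)\in A_i. \tag{4}$$

*Proof.* Let $y$ attain the minimum defining $\gamma$. For each $i$ with $A_i\ne\emptyset$, let $\ell_i^\pm$ be the lowest level on side $\pm1$ in $A_i\cup\{x_i\}$, and put $t_i=(\ell_i^--\ell_i^+)/q$. Split these indices into $I^+$ and $I^-$ according to the side of $y_i$. Each $y_i$ has the lowest available level on its side.

Changing the side of one or two coordinates of $y$ cannot lower $\Lambda$. Hence, for $i\in I^+$ and $i'\in I^-$,
$$t_i\ge\rho(y)-\tfrac12,\qquad t_{i'}\le\rho(y)+\tfrac12,\qquad t_i\ge t_{i'}.$$
Let $p$ be the maximum of $\rho(y)-\frac12$ and the numbers $t_{i'}$, $i'\in I^-$. Then $|p-\rho(y)|\le\frac12$ and $t_{i'}\le p\le t_i$. It follows that every $y_i$ minimizes
$$P(\sigma,\ell)=\sigma p/2+\ell/q$$
over $A_i\cup\{x_i\}$. The numbers $r_i=P(x_i)-P(y_i)$ are therefore nonnegative and satisfy (4).

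Finally, $\Lambda(x)=(\rho(x)-p)^2-p^2+2\sum_iP(x_i)$, and the same identity holds for $y$. Subtracting gives (3). ∎

### The covering inequality

The next lemma is the core of the proof. It implies that menus with gaps noticeably below $\nu$, one at each point, cannot cover all edges.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. For $q$ and $\nu$ as above, there are a probability distribution on edges and a function $\mu:\Omega^\nu\to[0,\infty)$ with*
$$\sum_x\mu(x)\le\exp\Big(-\frac{1-C_0/q}Z\Big), \tag{5}$$
*such that the probability $W(x,A)$ that $(x,A)$ covers the random edge always satisfies*
$$W(x,A)\le\mu(x)\exp\Big(\frac{(1+C_0/q)\,\gamma(x,A)}{\nu Z}\Big). \tag{6}$$

*Proof.* **Step 1: the distribution.** Let $\Omega_j=\{x\in\Omega^\nu:\rho(x)=j\}$ for $|j|\le\nu/2$. A point of this layer has $\nu_\sigma=\nu/2+\sigma j$ coordinates on side $\sigma$.

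Let $w_j$ be probabilities proportional to $e^{-|j+1/2|/R}$ for $-\nu/2\le j<\nu/2$, and zero for other $j$. Put
$$\bar w_j=\frac{w_{j-1}+w_j}2,\qquad\Delta_j=w_j-w_{j-1},\qquad w_j^\sigma=\bar w_j-\frac{\sigma\Delta_j}2.$$
The *offset* of an edge is the level on side $-1$ minus the level on side $+1$ in the changing coordinate. Draw $j$ from $w$, and draw $u$ uniformly from $\{-K,\dots,K\}$. Then draw a uniform edge of offset $u$ between $\Omega_j$ and $\Omega_{j+1}$.

Write $\xi_u=1-|u|/M\ge1-q^{-6}$. Exactly $|\Omega_j|\nu_\sigma\xi_u$ edges of offset $u$ leave $\Omega_j$ by changing a coordinate from side $\sigma$. Each has probability
$$\frac{w_j^\sigma}{qZ\,|\Omega_j|\,\nu_\sigma\xi_u}. \tag{7}$$
Call $j$ *central* if $|j|\le\nu/q$. For central $j$,
$$\nu_\sigma\ge(1-2/q)\frac\nu2\ge\frac\nu4,\qquad |\Delta_j|\le2\bar w_j\tanh\frac1{2R}\le\frac{\bar w_j}R.$$

**Step 2: levels near the boundary.** For $x$ in a central layer, define
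$$N_\sigma(u)=\#\{i:\sigma_i=\sigma,\ 1\le\ell_i+\sigma u\le M\},\qquad E(x)=\frac1q\sum_\sigma\sum_{|u|\le K}\Big|\frac{N_\sigma(u)}{\nu_\sigma\xi_u}-1\Big|.$$
If $x$ is uniform in the layer, $N_\sigma(u)$ is binomial with parameters $\nu_\sigma$ and $\xi_u$. The ratio in the sum then has mean 1 and variance $(1-\xi_u)/(\nu_\sigma\xi_u)\le8q^{-6}/\nu$. So the average of $E$ over the layer is at most
$$2Z\sqrt{8q^{-6}/\nu}=O(1/q).$$

**Step 3: covered edges.** Fix a central $j$, a point $x\in\Omega_j$ and a menu $A$. Take $p$ and $r_i$ from Lemma 1. Partition $\{-K,\dots,K\}$ into $U^+=\{u:u/q\ge p\}$ and $U^-=\{u:u/q<p\}$.

For $u\in U^\sigma$, at most $N_\sigma(u)$ covered edges of offset $u$ change a coordinate of $x$ from side $\sigma$. A covered edge at coordinate $i$ with $u\notin U^{\sigma_i}$ satisfies $0\le\sigma_i(p-u/q)\le r_i$ by (4). There are at most $qr_i+1$ such offsets. By (7),
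$$Z|\Omega_j|\,W(x,A)\le\sum_\sigma w_j^\sigma\Bigg[\frac{|U^\sigma|}q+E(x)+\frac{\sum_{i:\sigma_i=\sigma}(r_i+1/q)}{\nu_\sigma(1-q^{-6})}\Bigg]. \tag{8}$$

The first terms in (8) sum to $\bar w_jZ+\Delta_j\hat p$, where $\hat p=(|U^-|-|U^+|)/(2q)$. Let $\chi$ be the projection of $\mathbb R$ onto $[-J,J]$. Since $K=qJ$, counting gives $|\hat p-\chi(p)|\le1/(2q)$. Therefore
$$\Delta_j\hat p\le\Delta_j\chi(j)+\frac{\bar w_j}R\Big(|p-j|+\frac1{2q}\Big)\le\Delta_j\chi(j)+\bar w_j\Big(\frac{(p-j)^2}\nu+O(1/q)\Big).$$
The last step uses $|p-j|/R\le(p-j)^2/\nu+\nu/(4R^2)$ and $R^2\ge q^2\nu$.

The second terms in (8) sum to $2\bar w_jE(x)$. By the bounds at the end of Step 1, the third terms sum to at most
$$\bar w_j\Big((1+O(1/q))\frac2\nu\sum_ir_i+O(1/q)\Big).$$
Adding these estimates and applying (3), we obtain
$$W(x,A)\le\frac{\bar w_j}{|\Omega_j|}\Big(a(x)+(1+O(1/q))\frac{\gamma(x,A)}{\nu Z}\Big),$$
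where, for an absolute constant $C_1>0$,
$$a(x)=1+\frac1Z\Big(\frac{\Delta_j\chi(j)}{\bar w_j}+2E(x)+\frac{C_1}q\Big).$$
The function $a$ does not depend on $A$, and $a(x)\ge1-J/(RZ)\ge1-1/(2R)$. Set $\mu(x)=\bar w_ja(x)/|\Omega_j|$. The inequality $a+y\le ae^{y/a}$ now gives (6).

For $x$ in a noncentral layer, let $\mu(x)$ be the probability that the random edge contains $x$. Then (6) is immediate, and $\mu$ sums to $2\bar w_j$ over that layer.

**Step 4: total mass.** The noncentral layers have weight
$$\eta=\sum_{|j|>\nu/q}\bar w_j=O\big(e^{-\nu/(qR)}\big).$$
Since $\nu/(qR)\ge\sqrt\nu/(2q^2)$, we have $Z\eta\le1/q$ for large $\nu$. Summation by parts over all layers gives
$$\sum_j\Delta_j\chi(j)=-\sum_{j=-J}^{J-1}w_j\le-(1-e^{-q}).$$
The noncentral terms on the left total at most $2J\eta\le1/q$ in absolute value. Using Step 2 and $\sum_j\bar w_j=1$, we conclude that
$$\sum_x\mu(x)\le1+\eta+\frac{-1+O(1/q)}Z\le1-\frac{1-O(1/q)}Z.$$
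This implies (5). ∎

### Embedding the finite model

**Lemma 3.** *Consider the profiles of part (a) or (b) of Theorem 1, with common squared norm $Y$. Let $V=2Y$ in case (a) and $V=4Y$ in case (b). For each $q$, there is a Lipschitz function $\beta\ge0$ with $\beta(0)=\beta(T)$ such that the following holds for all large even $\nu$. The labels can be identified with distinct profiles so that, for base load $\nu\beta$ and some constant $L_0$,*
$$|L(x)-L_0-V\Lambda(x)|\le V\nu/q\qquad\text{for all }x\in\Omega^\nu.$$

*Proof.* We define two curves of profiles $f^\pm_\theta$, $0\le\theta\le\theta_0$, and a function $h\ge0$.

In case (a), take $\theta_0=(T/2-\tau)/2$ and
$$f_\theta^+(t)=\phi(t-\theta),\qquad f_\theta^-(t)=\phi(t-T/2-\theta).$$
Let $h$ be a nonnegative Lipschitz function of period $T/2$ that equals $t/\!\int\!\phi$ on $[0,\tau+\theta_0]$.

In case (b), take $\theta_0=1/2$ and
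$$f_\theta^\pm(t)=\pm\sqrt{1-\theta^2}\cos\frac{2\pi t}T+\theta\sin\frac{2\pi t}T,\qquad h(t)=\frac2T\Big(1+\sin\frac{2\pi t}T\Big).$$

In both cases, all profiles have the same integral, and $v=f_0^+-f_0^-$ has $\|v\|^2=V$. For some constants $h_0$ and $B$,
$$\langle h,f_\theta^\sigma\rangle=h_0+\theta,\qquad\|f_\theta^\sigma-f_0^\sigma\|\le B\theta,\qquad|\langle v,f_\theta^\sigma-f_0^\sigma\rangle|\le B^2\theta^2. \tag{9}$$
For the last bound, equality of norms gives $\langle f_0^\sigma,f_\theta^\sigma-f_0^\sigma\rangle=-\frac12\|f_\theta^\sigma-f_0^\sigma\|^2$. Moreover, opposite sides are orthogonal in case (a), and $f_0^-=-f_0^+$ in case (b).

Choose $\lambda>0$ with $\lambda^2\ge8B^2Vq^{17}$. Put $\bar f=(f_0^++f_0^-)/2$ and
$$\beta=\lambda h+\|\bar f\|_\infty-\bar f.$$
Identify $(\sigma,\ell)$ with $f_\theta^\sigma$ for $\theta=V\ell/(q\lambda\nu)$. These parameters are at most $\theta_{\max}=2Vq^8/(\lambda\sqrt\nu)$, which is below $\theta_0$ for large $\nu$.

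The aggregate demand is $b_0+\rho(x)v+e$, where
$$b_0=\nu(\lambda h+\|\bar f\|_\infty),\qquad e=\sum_i\big(f_{\theta_i}^{\sigma_i}-f_0^{\sigma_i}\big).$$
By (9), $\langle b_0,v\rangle=0$ and $\langle b_0,e\rangle=V\sum_i\ell_i/q$. Thus
$$L(x)=\|b_0\|^2+V\Lambda(x)+2\rho(x)\langle v,e\rangle+\|e\|^2.$$
Since $|\rho(x)|\le\nu/2$, the last two terms total at most $2\nu^2B^2\theta_{\max}^2\le V\nu/q$ in absolute value. ∎

### Completion of the proof

Theorem 1 is the case $m=S=1$ of the following argument. For Theorem 2, divide the loads into $m$ groups of size $\nu$, and repeat case (a) of Lemma 3 in each period of length $T$. Group $l$ uses only the profiles of period $l$. A schedule is then $x=(x^1,\dots,x^m)\in(\Omega^\nu)^m$, and $L$ is a sum over periods. The base load is now fixed.

For a pair $(x,z)$, consider the *frozen run*, in which the coordinator starts in state $z$ and receives $x$ in every iteration. Say that load $i$ *accepts* $(x,z)$ with a set $\mathbb X\ni x_i$ if, in this run, $G_i(g^{(k)},x_i,\mathbb X)=x_i$ for all $k$ almost surely. This condition does not involve the sets of other loads. A rigid load always accepts.

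The true run from $(x,z)$ agrees with the frozen run until some load changes its profile. Hence $x$ is stationary if and only if, for some $z$, every load $i$ accepts $(x,z)$ with $\mathbb X_i$.

Let $A_i(x,z)$ be the set of labels $\omega$ on the side opposite to $x_i$ such that load $i$ accepts $(x,z)$ with $\{x_i,\omega\}$. For group $l$, these sets form a menu $A^l(x,z)$ at $x^l$. Define
$$\Gamma=\max_{x,z}\sum_{l=1}^m\gamma\big(x^l,A^l(x,z)\big).$$

Draw one edge for each group, independently, from the distribution of Lemma 2. The edges define a finite instance in which each group has one load with two options and is otherwise rigid. The algorithm settles, so some $(x,z)$ is accepted by all loads of this instance. Then $(x^l,A^l(x,z))$ covers the $l$th edge for every $l$.

For fixed $(x,z)$, the menus do not depend on the random edges. A union bound, independence and Lemma 2 therefore give
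$$1\le\sum_{x,z}\prod_{l=1}^mW\big(x^l,A^l(x,z)\big)\le S\exp\Big(-\frac{m(1-C_0/q)}Z+\frac{(1+C_0/q)\Gamma}{\nu Z}\Big).$$
Taking logarithms yields
$$\Gamma\ge(1-2C_0/q)\,n-\nu Z\ln S.$$

Choose $(x,z)$ attaining $\Gamma$, and let $y$ attain the minima that define the corresponding gaps. Form the instance with $\mathbb X_i=\{x_i,y_i\}$. Every load accepts $(x,z)$, so $x$ is stationary. Applying Lemma 3 to $x$ and $y$ in each period, we find
$$\mathrm{Gap}(x)\ge L(x)-L(y)\ge V\Big(1-\frac{2C_0+2}q\Big)n-6q^2V\nu^{3/2}\ln S.$$
Both theorems follow by taking $q\ge8(C_0+1)/\epsilon$. ∎

## Appendix B. Proof of Proposition 1

In the given space, choose a $\delta\sqrt Y$-net of the ball of radius $2D\sqrt Y$, with all net points in the ball. By comparing volumes, $(1+4D/\delta)^D$ points suffice.

The coordinator stores a net point $z$, never changes it, and broadcasts $g=d+z$. Load $i$ stays if $\langle g,x_i-y\rangle\le2\delta Y$ for all $y\in\mathbb X_i$. Otherwise it moves to a minimizer of $\langle g,\cdot\rangle$. If $x$ is stationary and $d^*$ is an optimal aggregate, then
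$$\mathrm{Gap}(x)=\|z\|^2-\|d^*-g\|^2+2\langle g,d-d^*\rangle\le4D^2Y+4\delta nY.$$

To see that the algorithm settles, let $p$ be the point of least norm in $b+\sum_i\mathrm{conv}(\mathbb X_i)$. By the Shapley–Folkman lemma [12], we can write $p=b+\sum_i\hat x_i$, where $\hat x_i\in\mathrm{conv}(\mathbb X_i)$ for all $i$ and $\hat x_i\in\mathbb X_i$ for all but at most $D$ indices. By optimality, each $\hat x_i$ minimizes $\langle p,\cdot\rangle$ over $\mathrm{conv}(\mathbb X_i)$.

Replace each exceptional $\hat x_i$ with a minimizer in $\mathbb X_i$. The resulting aggregate satisfies $\|p-d\|\le2D\sqrt Y$, so some net point has $\|d+z-p\|\le\delta\sqrt Y$. With this $z$, every load stays. ∎

## Appendix C. Proof of Theorem 3

Rescale time so that $T=2$, and take $b\equiv2n$. Identify the profile $1+\cos(\pi t-\theta)$ with the unit vector $u_\theta=(\cos\theta,\sin\theta)$. If $D\in\mathbb R^2$ is the sum of the loads' vectors, then
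$$L=18n^2+|D|^2\le19n^2,\qquad Y_i=3.$$
It suffices to prove $\mathbb E\,\mathrm{Gap}(x^{(k)})=\Omega(n+n^2/k)$.

**Step 1: a limit on switching.** Suppose that, in some iteration after the first, a load with options $\pm u$ is at $u$, sees $d$, and switches with probability $p$. Consider another instance with $n$ copies of this load, all at $u$, and base load $d-nx_i\ge0$. Each copy has the same input, so the number $N$ of switches is binomial with parameters $n$ and $p$. Descent requires
$$0\ge\mathbb E|D-2Nu|^2-|D|^2=4np\big(1+(n-1)p-D\cdot u\big).$$
Hence
$$p\le\frac{(D\cdot u-1)_+}{n-1}. \tag{10}$$

**Step 2: the instance.** Put
$$r=\Big\lfloor\frac n{32}\Big\rfloor,\quad\kappa^*=\max\Big\{1,\frac r{16k}\Big\},\quad Q=\Big\lceil\frac{\pi n}{2\kappa^*}\Big\rceil,\quad\alpha=\frac\pi{2Q},\quad\kappa=n\sin\alpha.$$
Then $\alpha\le\pi/4$ and $\kappa^*/\pi\le\kappa\le\kappa^*$. The number $\kappa_0=(\kappa-1)_+$ satisfies $2k\kappa_0\le r/8$.

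The first broadcast is $b$, whatever the loads are. Let $f(\theta)$ be the probability that a load with options $\pm u_\theta$ first chooses $u_\theta$. Then $f(\theta)+f(\theta+\pi)=1$. Moving through a half turn in $Q$ steps of size $2\alpha$, we find $\theta$ with $f(\theta)\ge\frac12\ge f(\theta+2\alpha)$.

Thus $a=u_\theta$ and $a'=-u_{\theta+2\alpha}$ are each chosen over their negatives with probability at least $\frac12$. In suitable orthonormal coordinates,
$$a=(\cos\alpha,\sin\alpha),\qquad a'=(-\cos\alpha,\sin\alpha).$$
The instance has the following loads:

- $r$ loads with options $\pm a$, and $r$ loads with options $\pm a'$;
- $2r$ rigid loads, each at $a$ or $a'$;
- $n-4r$ rigid loads at $(0,1)$.

For the first $4r$ loads, let $\sigma_i$ be the sign of the first coordinate, and put $\rho=\frac12\sum_i\sigma_i\in\mathbb Z$. Every schedule has $D=(2\rho\cos\alpha,H)$ with $n/2\le H\le n$.

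The $2r$ rigid loads can contribute any integer in $[-r,r]$ to $\rho$. Choose them so that $|\mathbb E\rho^{(1)}|\le\frac12$. By independence, $\mathbb E|\rho^{(1)}|\le\sqrt r+\frac12$.

**Step 3: counting switches.** Condition on the current schedule in an iteration after the first. Let $N$ be the number of switches, $\lambda=\mathbb EN$, and $\rho'$ the next value of $\rho$. By (10), flexible load $i$ switches with probability at most
$$\frac{(2\sigma_i\rho\cos^2\alpha+\kappa_0)_+}{n-1}.$$
Since $2r/(n-1)\le1/8$, we have $\lambda\le\frac38\max\{|\rho|,\kappa_0\}$.

If $|\rho|>\kappa_0$, only loads with $\sigma_i\rho>0$ can switch, because $2\cos^2\alpha\ge1$. For integers $N\ge0$ and $|\rho|\ge1$,
$$|\rho'|=|\rho|-N+2(N-|\rho|)_+\le|\rho|-N+\frac{N(N-1)}{|\rho|}.$$
Independence gives $\mathbb EN(N-1)\le\lambda^2$, so $\mathbb E|\rho'|\le|\rho|-\lambda/2$.

If $|\rho|\le\kappa_0$, then $\mathbb E|\rho'|\le|\rho|+\lambda$ and $3\lambda\le2\kappa_0$. In both cases,
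$$\lambda\le2\big(|\rho|-\mathbb E|\rho'|\big)+2\kappa_0.$$
Summing over iterations $2,\dots,k$, the expected total number of switches is at most $2\sqrt r+1+r/8$.

**Step 4: the remaining gap.** Let $P$ be the smaller of the numbers of flexible loads at $a$ and at $a'$. After the first iteration, both numbers have mean at least $r/2$ and variance at most $r/4$. Hence $\mathbb EP^{(1)}\ge r/2-\sqrt r$. Each switch lowers $P$ by at most one, so $\mathbb EP^{(k)}\ge r/4$ for large $n$.

Switching $P$ loads from $a$ and $P$ loads from $a'$ preserves $\rho$ and lowers $H$ by $4P\sin\alpha$. Since $H\ge n/2$ before and after, $L$ falls by at least $4P\kappa$. Therefore
$$\mathbb E\,\mathrm{Gap}(x^{(k)})\ge r\kappa\ge r\kappa^*/\pi=\Omega(n+n^2/k).$$
For $k\ge n$, we have $\kappa^*=1$, and the instance does not depend on $k$. ∎

## Appendix D. Proof of Proposition 2

The proof combines the drift inequality of [1, Appendix E] with the usual Frank–Wolfe recursion, as used in [4].

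Condition on an admissible $x=x^{(k-1)}$. Equality of norms gives $\mathbb E\|x_i^{(k)}-x_i\|^2=-2\langle x_i,\zeta_i\rangle$. Also $\sum_{i\ne j}\langle\zeta_i,\zeta_j\rangle\le(n-1)\sum_i\|\zeta_i\|^2$. Expanding the objective and using independence, we get
$$\mathbb E\,L(x^{(k)})-L(x)\le\sum_i\psi_i(\zeta_i)\le0. \tag{11}$$

Let $x^*$ be optimal and put $U=4\sum_iY_i$. Convexity and equality of norms give
$$2\sum_i\langle d,x_i^*-x_i\rangle\le-\mathrm{Gap}(x),\qquad-2\sum_i\langle x_i,x_i^*-x_i\rangle=\sum_i\|x_i^*-x_i\|^2\le U.$$
For $\theta\in[0,1]$, compare $\zeta_i$ in (1) with $\theta(x_i^*-x_i)$. Writing $\delta_k=\mathbb E\,\mathrm{Gap}(x^{(k)})-U$, we obtain
$$\delta_k\le(1-\theta)\delta_{k-1}+\theta^2nU,\qquad k\ge2.$$
Take $\theta=2/k$. Then $\delta_2\le nU$, and induction gives $\delta_k\le4nU/k$. ∎
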